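# On the Convergence of the Smoothed Square-Root Penalty Method: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Dang and Yang proved a convergence theorem for a smoothed square-root penalty method for inequality constrained optimization. If the data are continuously differentiable, the objective is coercive and the penalty function values along the iterates are bounded, then the iterates are bounded and their limit points are feasible Fritz John points. We give a short, self-contained proof that covers both of their smoothing functions. One inequality gives feasibility, and the sign of one directional derivative gives the multipliers. No sequence of approximate multipliers is constructed, and no multiplier rule is assumed.

**Keywords:** constrained optimization, square-root penalty function, smoothing method, Fritz John conditions, common descent direction

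## 1. Introduction

Let $f, g_i: R^n\to R$, $i\in I=\{1,\dots,m\}$, be continuously differentiable. We study the problem

$$
(\mathrm P):\quad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i\in I,
$$

whose feasible set and active index sets are

$$
X_0=\{x\in R^n\mid g_i(x)\le 0,\ i\in I\},\qquad I^0(x)=\{i\in I\mid g_i(x)=0\}.
$$

With $p(t)=\sqrt{\max\{t,0\}}$, the square-root penalty function of (P) is

$$
F(x,\rho)=f(x)+\rho\sum_{i\in I}p(g_i(x)). \tag{1}
$$

Meng, Dang and Yang [1] introduced two smoothings of (1), each with an algorithm. Their main result is the convergence theorem [1, Theorem 2.5], with its counterpart [1, Theorem 3.5] for the second smoothing. It assumes that $f$ is coercive and that the penalty function values along the iterates are bounded. It concludes that the iterates are bounded and that each limit point is feasible and satisfies the conditions of John [2]. Related smoothings appear in Wu et al. [3], Duan and Lian [4], and Lian and Niu [5]. Liu, Wang and Zhao [6] study stationary points of another family of smooth penalties under a constraint qualification.

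We know of two routes to the theorem. The first, taken in [1], reads approximate multipliers off the stationarity equation and normalizes them. It then extracts a further subsequence, passes to the limit in the equation, and checks that the multipliers of inactive constraints vanish. This is the method of McShane [7], of which Haeser and Santos [8] give a concise modern version. The second route shows that limit points of global minimizers solve (P), as in [9, Theorem 17.1]. It must then quote or prove John's theorem; an elementary proof of that theorem is given in [10].

Our proof needs neither the multiplier sequences nor the optimality of the limit. Near a feasible point that is not a Fritz John point, a single direction decreases all the penalty functions, whatever their parameters. Hence no subproblem has a stationary point there, and the iterates cannot accumulate at that point.

The ingredients are classical. The direction comes from the nearest-point proof of Gordan's alternative [11], which we include in full. It is familiar as the common descent direction of multiobjective optimization [12]. Testing a stationarity equation against a Mangasarian–Fromovitz direction is a standard way to bound multipliers, and descent estimates are a standard way to exclude infeasible stationary points of exact penalties [13, Section 4]. Our contribution is only the shorter proof obtained by applying these ideas directly to the iterates of [1].

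Section 2 proves the theorem for the first smoothing, and Section 3 transfers it to the second. Section 4 contains examples and a comparison of the proofs.

## 2. Convergence for the first-order differentiable smoothing

For $\epsilon>0$ and $\rho>0$, the first smoothing of [1] is

$$
p_\epsilon(t)=\begin{cases}0,& t<0,\\[2pt] \dfrac{t^{3/2}}{3\epsilon},& 0\le t<\epsilon,\\[6pt] t^{1/2}-\dfrac23\epsilon^{1/2},& t\ge\epsilon,\end{cases}
\qquad
F(x,\rho,\epsilon)=f(x)+\rho\sum_{i\in I}p_\epsilon(g_i(x)).
$$

The formula is used only to check the following properties.

**Lemma 2.1.** *The function $p_\epsilon$ is differentiable, nondecreasing and zero on $(-\infty,0]$. Moreover, $p\le p_\epsilon+2\sqrt\epsilon$.*

**Proof:** The three pieces have the nonnegative derivatives $0$, $\sqrt t/(2\epsilon)$ and $1/(2\sqrt t)$. Adjacent pieces have the same value and slope at $0$ and at $\epsilon$. The difference $p(t)-p_\epsilon(t)$ is at most $\sqrt\epsilon$ for $t<\epsilon$ and equals $\frac23\sqrt\epsilon$ for $t\ge\epsilon$. □

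**Algorithm I** (Meng, Dang and Yang [1]).

*Step 1:* Choose $x^0\in R^n$, a tolerance $\delta>0$, and parameters $\rho_0,\epsilon_0>0$, $N>1$, $0<\eta<1$. Write $\rho_j=N^j\rho_0$ and $\epsilon_j=\eta^j\epsilon_0$, and set $j=0$.

*Step 2:* Starting from $x^j$, compute a minimizer $x^{j+1}$ of $F(\cdot,\rho_j,\epsilon_j)$ on $R^n$.

*Step 3:* Stop if $g_i(x^{j+1})\le\delta$ for all $i\in I$. Otherwise increase $j$ by one and return to Step 2.

**Remark.** A finite run is bounded and has no limit points, so only infinite sequences need attention. We never use the stopping test, and the theorem also holds when it is omitted. From Step 2 we use only $\nabla F(x^{j+1},\rho_j,\epsilon_j)=0$, where the gradient is taken in $x$. Thus local minimizers and other stationary points are allowed.

The next statement is [1, Theorem 2.5]. We include the normalization of the multipliers, which appears in [1] only in the proof and without which zero multipliers would satisfy the equation.

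**Theorem 2.1.** *Let $f$ and $g_i$, $i\in I$, be continuously differentiable, with $f(x)\to+\infty$ as $\|x\|\to\infty$. Let Algorithm I generate $\{x^j\}$, and let $\{F(x^j,\rho_j,\epsilon_j)\}$ be bounded above. Then $\{x^j\}$ is bounded. Each of its limit points $x^*$ lies in $X_0$ and admits multipliers $\lambda\ge0$, $\mu_i\ge0$ with*

$$
\lambda\nabla f(x^*)+\sum_{i\in I^0(x^*)}\mu_i\nabla g_i(x^*)=0,
\qquad
\lambda+\sum_{i\in I^0(x^*)}\mu_i=1. \tag{2}
$$

**Proof:** Let $L$ be an upper bound for $F(x^j,\rho_j,\epsilon_j)$. The penalty terms are nonnegative, so $f(x^j)\le L$. By coercivity, $\{x^j\}$ is bounded and $f$ has a minimum on $R^n$. For each $i\in I$, Lemma 2.1 gives

$$
p(g_i(x^j))\le\frac{L-\min f}{\rho_j}+2\sqrt{\epsilon_j}\longrightarrow0. \tag{3}
$$

Hence every limit point $x^*$ lies in $X_0$.

Let $v$ be a shortest vector in the compact convex set

$$
K=\operatorname{conv}\big(\{\nabla f(x^*)\}\cup\{\nabla g_i(x^*)\mid i\in I^0(x^*)\}\big).
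$$

Assertion (2) says that $v=0$, so suppose that $v\ne0$. For $w\in K$, the function $\|v+t(w-v)\|^2$ on $[0,1]$ is smallest at $t=0$. Its derivative there is nonnegative, that is, $w^Tv\ge\|v\|^2>0$. By continuity, all $x$ in some open neighborhood $U$ of $x^*$ satisfy

$$
\nabla f(x)^Tv>0,\qquad \nabla g_i(x)^Tv>0\ \ (i\in I^0(x^*)),\qquad g_i(x)<0\ \ (i\notin I^0(x^*)). \tag{4}
$$

Now $p_\epsilon'$ is nonnegative and vanishes at negative arguments. Therefore, for every $x\in U$ and all $\rho,\epsilon>0$,

$$
\nabla F(x,\rho,\epsilon)^Tv=\nabla f(x)^Tv+\rho\sum_{i\in I}p_\epsilon'(g_i(x))\,\nabla g_i(x)^Tv\ \ge\ \nabla f(x)^Tv>0. \tag{5}
$$

But $U$ contains some iterate $x^{j+1}$, and $\nabla F(x^{j+1},\rho_j,\epsilon_j)=0$. This contradiction proves (2). □

**Remark.** By (3), the stopping test is met after finitely many steps whenever it is in force and the hypotheses hold.

The boundedness hypothesis may also be placed on $F(x^{j+1},\rho_j,\epsilon_j)$ instead: replace $x^j$ by $x^{j+1}$ in the first paragraph of the proof. In this form it is automatic when $X_0\neq\emptyset$ and Step 2 returns global minimizers, because then $F(x^{j+1},\rho_j,\epsilon_j)\le f(y)$ for any $y\in X_0$.

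## 3. Convergence for the second-order differentiable smoothing

The second smoothing of [1] is

$$
q_\epsilon(t)=\begin{cases}0,& t<0,\\[2pt] \dfrac{t^{5/2}}{15\epsilon^2},& 0\le t<\epsilon,\\[6pt] t^{1/2}+\dfrac23\epsilon t^{-1/2}-\dfrac85\epsilon^{1/2},& t\ge\epsilon,\end{cases}
\qquad
G(x,\rho,\epsilon)=f(x)+\rho\sum_{i\in I}q_\epsilon(g_i(x)).
$$

**Lemma 3.1.** *The function $q_\epsilon$ has all the properties stated for $p_\epsilon$ in Lemma 2.1.*

**Proof:** The pieces have derivatives $0$, $t^{3/2}/(6\epsilon^2)$ and $(3t-2\epsilon)/(6t^{3/2})$, each nonnegative on its interval. At $0$ the adjacent pieces have value and slope zero. At $\epsilon$ they have value $\sqrt\epsilon/15$ and slope $1/(6\sqrt\epsilon)$. The difference $p(t)-q_\epsilon(t)$ is at most $\sqrt\epsilon$ for $t<\epsilon$ and at most $\frac85\sqrt\epsilon$ for $t\ge\epsilon$. □

**Algorithm II** [1]. Run Algorithm I with $G$ in place of $F$.

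**Theorem 3.1.** *Let $f$ and $g_i$, $i\in I$, be as in Theorem 2.1. Let Algorithm II generate $\{x^j\}$, and let $\{G(x^j,\rho_j,\epsilon_j)\}$ be bounded above. Then $\{x^j\}$ is bounded, and each limit point lies in $X_0$ and satisfies (2) with nonnegative multipliers.*

**Proof:** The proof of Theorem 2.1 uses $p_\epsilon$ only through Lemma 2.1. By Lemma 3.1, it applies unchanged to $q_\epsilon$. □

This contains [1, Theorem 3.5]. The second derivatives of $f$ and $g_i$ assumed there are not needed.

## 4. Examples and remarks

In both examples the stopping test is omitted. The first shows that the Fritz John conclusion cannot be improved to $\lambda>0$ under the stated assumptions on (P).

**Example 4.1.** Take $f(x)=(x-1)^2$ and $g_1(x)=x^2$ on $R$, so that $X_0=\{0\}$. By the remark after Theorem 2.1, global minimizers of the subproblems converge to $0$. There the first equation in (2) reads $-2\lambda=0$.

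The second shows that the route through optimality and John's theorem does not cover stationary iterates.

**Example 4.2.** Take $f(x)=3x^4+4x^3$ and $g_1(x)=x-1$. The point $0$ is stationary for every $F(\cdot,\rho,\epsilon)$, with value zero. Our proof therefore applies to the constant sequence $x^j=0$, although its limit is not even a local minimizer of (P).

*Comparison of the proofs.* All three proofs begin with boundedness and feasibility. After that, the proof in [1] handles $m+1$ multiplier sequences, which must be defined, normalized, made convergent and checked for complementarity. Here those steps are replaced by the choice of $v$ and the sign inequality (5).

The second route, completed by the usual proof of John's theorem through Gordan's alternative, needs the same separating vector as ours. It must also prove that $x^*$ is optimal and construct a better feasible point from that vector. Here (5) replaces both steps and removes the need for global minimizers.

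The neighborhood $U$ does not depend on the penalty function or its parameters. This gives two extensions under the same assumptions on $f$ and $g_i$.

*Inexact subproblems.* Shrink $U$ so that $\nabla f(x)^Tv\ge\|v\|^2/2$ on it. Then (5) gives $\|\nabla F(x,\rho,\epsilon)\|\ge\|v\|/2$ on $U$ for all $\rho,\epsilon>0$. Since $x^{j+1}\in U$ for infinitely many $j$, Theorem 2.1 remains true if Step 2 only ensures $\nabla F(x^{j+1},\rho_j,\epsilon_j)\to0$. The same holds for $G$.

*The unsmoothed penalty.* Let $x^j$ be local minimizers of the function $F(\cdot,\rho_j)$ in (1), with $0<\rho_j\to\infty$ and $F(x^j,\rho_j)$ bounded above. Boundedness and (3) follow as before, without the term $2\sqrt{\epsilon_j}$. If $v\ne0$, then by (4) a short step along $-v$ from any point of $U$ lowers $f$ and raises no term $p(g_i(\cdot))$. So $U$ contains no $x^j$, a contradiction. The conclusions of Theorem 2.1 therefore hold for this sequence too.
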